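\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\nrm}[1]{\|#1\|_\infty}
\DeclareMathOperator{\sgn}{sgn}

\title{\LARGE\bfseries A Sharp Analysis of Q-Learning with\\ History-Dependent Learning Policies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
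\maketitle

\begin{abstract}
We determine, up to logarithmic factors, the worst-case sample complexity of constant-stepsize Q-learning when the learning policy is an \emph{arbitrary function of the past} that explores with probability at least $\epsilon$. This includes the $\epsilon$-greedy rule. The only assumption on the Markov decision process is that some policy induces an irreducible chain. From any initialization in the natural range, the last iterate is $\xi$-accurate after
\[
\widetilde{\mathcal O}\left(\frac{1}{\mu_*(1-\gamma)^4\xi^2}+T_*\right)
\]
samples, where $\mu_*$ is the smallest stationary probability and $T_*$ is the largest mean hitting time among stationary $\epsilon$-exploring policies. One factor of $1/(1-\gamma)$ can be replaced by the span of the optimal value function plus $\xi$. Relative to the theorem of Nanda and Chen, this removes the smoothness requirement on the policy, saves a factor of the horizon, and lowers the dependence on exploration from quartic to linear. A bound of this form was previously known only for a fixed policy and zero initialization. Both terms are necessary, and at each fixed $\epsilon$ the first is necessary for $\epsilon$-greedy itself.

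The proof has two parts. The first traps the iterates, path by path, between two risk-sensitive value iterations. The second is a counting argument in the geometry of hitting times, which shows that the initial error passes through only logarithmically many well-connected regions of the state space.
\end{abstract}

\section{Introduction}\label{sec:intro}
In reinforcement learning (RL), an agent improves its decisions using data that those same decisions generate \cite{sutton}. Q-learning \cite{watkins} is the basic model-free method for this task. It is usually run with a rule such as $\epsilon$-greedy \cite{mnih}, so the current estimate determines which entries are updated next.

The sharp theory of Q-learning leaves this feedback out. Write $H=1/(1-\gamma)$ for the effective horizon. For a fixed learning policy with smallest stationary probability $\mu_*$, Li et al.\ \cite{li2024} showed that the leading term of the sample complexity is $H^4/(\mu_*\xi^2)$. Peng \cite{peng} recently reduced the remaining term to one hitting time, when rewards are nonnegative and the table starts at zero.

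Nanda and Chen \cite{nanda} analyzed the algorithm with feedback, assuming only that some policy induces an irreducible chain. Their sample complexity is of order $H^5/\xi^2$ times roughly the inverse fourth power of a lower bound on $\mu_*$. Their proof needs the policy to be Lipschitz in the estimate. They left open both the $\epsilon$-greedy case and the question of lower bounds.
\begin{center}
\textit{This paper shows that the sharp fixed-policy rate, evaluated at the worst exploring policy,\\ holds for every history-dependent exploring policy and every initialization.}
\end{center}

\subsection{Main Contributions}
\begin{itemize}
\item \textbf{A sharp finite-time bound.} Theorem~\ref{thm1} bounds all moments of $\nrm{Q_k-Q^*}$ under the assumption of \cite{nanda}. With stepsize $\alpha$, the steady-state mean-square error is $\mathcal O(\alpha H^3\log(2HT_*))$, so exploration affects it only through a logarithm. The initial error halves every $\widetilde{\mathcal O}(H/(\alpha\mu_*)+T_*)$ steps. The absence of a factor $H$ in front of $T_*$ for general initializations appears to be new even for a fixed policy.

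\item \textbf{Matching lower bounds.} Theorem~\ref{thm2} shows that, at each fixed $\epsilon$, $\epsilon$-greedy Q-learning attains both the steady-state error and the time scale $H/(\alpha\mu_*)$. Proposition~\ref{prop:T} shows that the term $T_*$ is needed on every MDP.

\item \textbf{Handling adaptive sampling without averaging.} We never compare the trajectory with a stationary distribution, and so need no regularity of the policy. One exponential supermartingale controls the noise for all update orders. The remaining noise-free recursion contains a maximum over actions, which we handle by a structural property of hitting times (Lemma~\ref{le:blocks}).
\end{itemize}

\subsection{Related Literature}
\textbf{Q-learning with a stationary policy.} The bound of \cite{li2024} is $\widetilde{\mathcal O}(H^4/(\mu_*\xi^2)+Ht_{\rm mix}/\mu_*)$, and that of \cite{peng} is $\widetilde{\mathcal O}(H^4/(\mu_*\xi^2)+T_*)$, both for $\xi\le1$.\footnote{The result in \cite{peng} uses the largest hitting time of the reversed chain, which is within a constant factor of $T_*$.} The latter is the closest result to ours. We borrow two ideas from it and its companion \cite{pengtd}: enclosing the iterates between two perturbed Bellman fixed points, and representing the initial error by a particle that moves backward in time. In \cite{peng}, zero initialization lets the particle follow one fixed optimal policy, and stationarity lets the trajectory be reversed. Neither step is available here. In its own setting, \cite{peng} allows random rewards and has fewer logarithms in the additive term than we do. The synchronous analysis of \cite{wainwright} yields a bound quadratic in the span of the optimal value function (see also \cite{wang}); ours is linear in it.

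\textbf{Q-learning with time-varying policies.} Covering-time arguments \cite{evendar,beck,li2022} make little use of stationarity, but the best of them gives $\widetilde{\mathcal O}(t_{\rm cover}H^5/\xi^2)$. Singh et al.\ \cite{singh} prove high-probability and regret bounds for policies that are Lipschitz in the estimate. They allow vanishing exploration, which we do not study. Wille et al.\ \cite{wille} cover $\epsilon$-greedy sampling for a variant of Q-learning with frozen targets. Their complexity is $\mathcal O(|\cS||\cA|H^5/(p\xi^2))$, where $p\le\mu_*$ is a reachability constant.

\textbf{Other sources of ideas.} Subtracting an averaged noise process and then using monotonicity goes back to \cite{tsitsiklis}. The risk-sensitive Bellman operator is classical \cite{porteus}, and its exponential form was used for risk-sensitive learning in \cite{fei}. Here it replaces the total-variance bound of \cite{azar}. Our lower bound rests on the overestimation mechanism of \cite{li2024}; see also \cite{zhang} for a bias of order $\sqrt\alpha$. Those works do not treat sampling that reacts to the estimate.

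Section~\ref{sec:background} sets up the problem and Section~\ref{sec:main} states the results. Sections~\ref{sec:proof1} and~\ref{sec:proof2} prove the two theorems, and Section~\ref{sec:conclusion} concludes. Supporting proofs are in the appendices.

\section{Background}\label{sec:background}
\subsection{Reinforcement Learning}
The Markov decision process (MDP) has finite state and action sets $\cS$ and $\cA$, transition kernel $p$, rewards $|\cR(s,a)|\le1$, and discount factor $\gamma\in(0,1)$. Let $\cY=\cS\times\cA$. The optimal Q-function is the unique solution of
\[
Q^*(y)=\cR(y)+\gamma\sum_{s'}p(s'\mid y)V^*(s'),\qquad V^*(s)=\max_aQ^*(s,a),
\]
and $Q^\pi$ denotes the Q-function of a policy $\pi$. Functions of vectors and inequalities between vectors are entrywise. The symbols $c,C,C_1,C_2$ denote positive absolute constants, and $c,C$ may change from line to line.

\subsection{Q-Learning with History-Dependent Learning Policies}
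Fix $\epsilon\in(0,1]$ and a policy $\pi_e$ with full support, for example the uniform policy. Let
\[
\Pi=\{\pi:\ \pi(a\mid s)\ge\epsilon\,\pi_e(a\mid s)\text{ for all }(s,a)\}.
\]
Let $\cF_k$ be the history up to and including $S_k$, together with any auxiliary randomness used so far. A sequence $\{\pi_k\}$ is \emph{admissible} if each $\pi_k$ is an $\cF_k$-measurable element of $\Pi$. Given $\cF_k$, the agent draws $A_k\sim\pi_k(\cdot\mid S_k)$ and then observes $S_{k+1}\sim p(\cdot\mid Y_k)$, where $Y_k=(S_k,A_k)$. With $V_k(s)=\max_aQ_k(s,a)$, the update is
\begin{equation}\label{eq:Q}
Q_{k+1}(Y_k)=(1-\alpha)Q_k(Y_k)+\alpha\big(\cR(Y_k)+\gamma V_k(S_{k+1})\big).
\end{equation}
Here and in all similar recursions below, entries other than $Y_k$ do not change. We take $\alpha\in(0,1]$ and, as in \cite{nanda}, $\nrm{Q_0}\le H$. Then $\nrm{Q_k}\le H$ for all $k$.

The main example of an admissible sequence is
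\begin{equation}\label{eq:softmax}
\pi_k(\cdot\mid s)=\epsilon\,\pi_e(\cdot\mid s)+(1-\epsilon)\rho_{k,s},\qquad \rho_{k,s}\in\operatorname*{argmax}_{\rho\in\Delta(\cA)}\{\rho^\top Q_k(s,\cdot)+\tau\nu(\rho)\},
\end{equation}
with $\pi_e$ uniform and a regularizer $0\le\nu\le\nu_{\max}$. The policies of \cite{nanda} have $\tau>0$ and $\nu$ strongly concave. The choice $\tau=0$ is $\epsilon$-greedy. Off-policy Q-learning is the case $\epsilon=1$, in which $\Pi=\{\pi_e\}$.

\section{Main Results}\label{sec:main}
The following assumption is in force throughout. It is the one used in \cite{nanda}, where its necessity is also discussed.

\begin{assumption}\label{as}
The state chain is irreducible under some stationary policy $\pi_b$.
\end{assumption}

Each $\pi\in\Pi$ has full support, so it induces an irreducible chain on $\cY$, with stationary distribution $\bar\mu_\pi$. Let $\theta_y=1+\min\{k\ge0:Y_k=y\}$ be the number of steps needed to play $y$. Define
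\[
\mu_*=\min_{\pi\in\Pi}\min_y\bar\mu_\pi(y),\qquad T_*=\max_{\pi\in\Pi}\max_{s,y}\E^\pi_s[\theta_y],\qquad \omega=\max_sV^*(s)-\min_sV^*(s).
\]
The extrema over $\Pi$ involve only \emph{stationary} policies and are attained by compactness. Kac's return-time formula gives $|\cY|\le1/\mu_*\le T_*$. The next lemma, proved in Appendix~\ref{ap:main}, relates these quantities to more familiar ones.

\begin{lemma}\label{le:explicit}
\begin{enumerate}
\item[(1)] We have $\omega\le2\min\{H,\mathsf D\}$, where $\mathsf D=\max_{s,u}\min_\pi\E_s^\pi[\min\{k:S_k=u\}]$ is the diameter of the MDP (the minimum is over all policies).
\item[(2)] Let $\pi_e$ be uniform and $\lambda=\epsilon/|\cA|$. As in \cite{nanda}, let $r_b$ and $\delta_b>0$ be such that all entries of $((I+P_{\pi_b})/2)^{r_b}$ are at least $\delta_b$, where $P_{\pi_b}$ is the state transition matrix. Then
\[
\mu_*\ge\lambda^{r_b+1}\delta_b,\qquad T_*\le\frac{r_b+1}{\lambda^{r_b+1}\delta_b}.
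\]
\end{enumerate}
\end{lemma}

\subsection{Finite-Time Analysis}
\begin{theorem}\label{thm1}
There are absolute constants $C_1,C_2$ with the following property. Let $\alpha\in(0,1]$ and $q\ge1$, and set
\[
L=q+\log(2HT_*),\qquad K=\left\lceil C_1\left(\frac{H}{\alpha\mu_*}+T_*L\log(2|\cS|)\right)\right\rceil.
\]
Then, for every admissible sequence of learning policies and every $k\ge0$,
\[
\big(\E[\nrm{Q_k-Q^*}^q]\big)^{1/q}\le\underbrace{4\nrm{Q_0-Q^*}\,2^{-k/K}}_{\mathrm{Bias}}+\underbrace{C_2\big(H\sqrt{\alpha\omega L}+\alpha H^2L\big)}_{\mathrm{Fluctuation}}.
\]
\end{theorem}

\begin{remark}
Take $q=2$ and use $\omega\le2H$, or the trivial bound $\nrm{Q_k-Q^*}\le2H$ if $\alpha HL>1$. This gives
\[
\E[\nrm{Q_k-Q^*}^2]\le32\nrm{Q_0-Q^*}^2\,4^{-k/K}+C\alpha H^3\log(2HT_*).
\]
In the main theorem of \cite{nanda}, the coefficient of $\alpha$ is at least of order $H^4\lambda^{-(3r_b+1)}\delta_b^{-3}$, and a further term diverges as $\tau\to0$.
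\end{remark}

\begin{corollary}\label{coro1}
Let $\xi\in(0,H]$, $\delta\in(0,1)$, $\bar\omega\ge\omega$, and $L\ge\log(2eHT_*/\delta)$. Set $\alpha=c\,\xi^2/(H^2(\bar\omega+\xi)L)$. Then $\E[\nrm{Q_k-Q^*}]\le\xi$ and $\PP(\nrm{Q_k-Q^*}>\xi)\le\delta$ for every
\[
k\ge C\left(\frac{H^3(\bar\omega+\xi)}{\mu_*\xi^2}+T_*\log(2|\cS|)\right)L\log\frac{2H}{\xi}.
\]
\end{corollary}

The proof is in Appendix~\ref{ap:main}. The choice $\bar\omega=2H$ gives the rate in the abstract. For MDPs of bounded diameter, the dependence on $H$ is cubic. By Lemma~\ref{le:explicit}, and up to logarithms, the leading term of \cite{nanda} improves as follows:
\[
\frac{(r_b+1)H^5}{\lambda^{4r_b+2}\,\delta_b^4\,\mu_{\pi_b,\min}^4\,\pi_{b,\min}\,\xi^2}
\qquad\longrightarrow\qquad
\frac{(r_b+1)H^4}{\lambda^{r_b+1}\,\delta_b\,\xi^2}.
\]
Here $\mu_{\pi_b,\min}$ and $\pi_{b,\min}$ are the smallest stationary and action probabilities of $\pi_b$. The factor $r_b+1$ on the right comes from $\log T_*$.

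\begin{remark}\label{re:policy}
For the policies \eqref{eq:softmax} with any $\tau\ge0$, a standard argument (Appendix~\ref{ap:main}) gives
\[
\nrm{Q^{\pi_k}-Q^*}\le H\big(2\nrm{Q_k-Q^*}+\epsilon(2+\omega)+\tau\nu_{\max}\big).
\]
Thus Theorem~\ref{thm1} also improves the guarantee of \cite{nanda} for the learning policy, and extends it to $\epsilon$-greedy.
\end{remark}

\subsection{The Necessity of Both Terms}
A lower bound for one stationary policy would leave open that $\epsilon$-greedy sampling does better. The next theorem therefore concerns $\epsilon$-greedy itself, with uniform $\pi_e$ and any tie-breaking rule.

\begin{theorem}\label{thm2}
For every $H\ge16$ and integer $1\le r\le H$, there are a two-action MDP satisfying Assumption~\ref{as}, an initial state, and a $Q_0$ with $\nrm{Q_0-Q^*}=1$ such that the following holds. For every $\epsilon\in(0,1]$, with $\lambda=\epsilon/2$,
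\begin{equation}\label{eq:lbparam}
H\lambda^{2-r}\le1/\mu_*\le T_*\le12H\lambda^{-2-r}.
\end{equation}
Moreover, for every $\alpha\in(0,1]$, $\epsilon$-greedy Q-learning satisfies
\begin{align}
\E[\nrm{Q_k-Q^*}]&\ge\exp\left(-\frac{24\alpha\mu_*k}{\lambda^4H}\right)\quad\text{for all }k\ge0,\label{eq:lbbias}\\
\limsup_{k\to\infty}\E[\nrm{Q_k-Q^*}]&\ge\frac{\lambda^2}{1032}\min\{\sqrt{\alpha H^3},H\}.\label{eq:lbvar}
\end{align}
Consequently, if $\xi\le c\epsilon^2$ and some constant stepsize achieves $\E[\nrm{Q_k-Q^*}]\le\xi$ for all $k\ge k_0$, then
\[
k_0\ge c\,\epsilon^8\,\frac{H^4\log(1/\xi)}{\mu_*\xi^2}.
\]
\end{theorem}

At fixed $\epsilon$, the parameter $r$ moves $\mu_*$ over an exponentially wide range, so the powers of $H$, $\mu_*$, and $\xi$ in Corollary~\ref{coro1} are jointly optimal. We do not claim that the factor $\epsilon^8$ is optimal. The theorem also proves the slowdown of on-policy sampling that \cite{nanda} inferred from upper bounds and experiments. On this MDP, uniform sampling needs $\widetilde{\mathcal O}(r2^rH^5/\xi^2)$ steps, while $\epsilon$-greedy needs at least $c\epsilon^{10}(2/\epsilon)^rH^5/\xi^2$.

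The additive term is necessary for a simpler reason, also used in \cite{peng}: an entry that has not been visited has not been updated. The proof is in Appendix~\ref{ap:main}.

\begin{proposition}\label{prop:T}
For every MDP satisfying Assumption~\ref{as}, there are $\pi\in\Pi$, $S_0$, and $Q_0$ such that, with $\pi_k\equiv\pi$ and any stepsize, $\PP(\nrm{Q_k-Q^*}\ge H)\ge1/2$ for all $k\le T_*/2$.
\end{proposition}

\section{Proof of Theorem \ref{thm1}}\label{sec:proof1}
Section~\ref{sec:comparison} reduces the problem to a noise-free recursion. Section~\ref{sec:geometry} develops the facts about hitting times that Section~\ref{sec:transient} uses to control this recursion. Section~\ref{sec:final} combines the two parts. The lemmas are proved in Appendix~\ref{ap:lemmas}, except for Lemma~\ref{le:blocks}, which is proved here.

\subsection{A Risk-Sensitive Approach for Error Decomposition}\label{sec:comparison}
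For $0<|\eta|\le1/(4H)$, define
\[
[\cH_\eta(Q)](y)=\cR(y)+\frac1\eta\log\sum_{s'}p(s'\mid y)\exp\Big(\eta\gamma\max_aQ(s',a)\Big).
\]
This operator is monotone, and adding a constant $x$ to $Q$ adds $\gamma x$ to its value. It is therefore a $\gamma$-contraction, and its fixed point $Q^*_\eta$ satisfies $\nrm{Q^*_\eta}\le H$. Let $V^*_\eta(s)=\max_aQ^*_\eta(s,a)$. The fixed-point equation says that
\[
p_\eta(s'\mid y)=p(s'\mid y)\exp\big(\eta[\cR(y)+\gamma V^*_\eta(s')-Q^*_\eta(y)]\big)
\]
is a transition kernel. The exponent is at most $1/2$, so $p_\eta\le2p$.

\begin{lemma}\label{le:risk}
We have $0\le\sgn(\eta)(Q^*_\eta-Q^*)\le4|\eta|H\omega$.
\end{lemma}

Along the trajectory of the algorithm, define $U^\eta_0\equiv1$ and
\begin{equation}\label{eq:U}
U^\eta_{k+1}(Y_k)=(1-\alpha)U^\eta_k(Y_k)+\alpha\gamma\sum_{s'}p_\eta(s'\mid Y_k)\max_aU^\eta_k(s',a).
\end{equation}
Note that $0\le U_k^\eta\le1$. The next result uses no property of the learning policy.

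\begin{proposition}\label{prop:comparison}
There is a random variable $\Lambda_\eta\ge0$, with $\PP(\Lambda_\eta\ge x)\le(|\cY|+\alpha K)e^{-x}$ for all $x$, such that for all $k\le K$,
\[
\sgn(\eta)(Q_k-Q^*)\le2\nrm{Q_0-Q^*}\,U^\eta_k+\frac{\alpha H\Lambda_\eta}{|\eta|}+4|\eta|H\omega.
\]
\end{proposition}

\begin{proof}
Let
\[
X_k=\eta(Q_k-Q_\eta^*),\qquad B_k=\eta[\cR(Y_k)+\gamma V_k(S_{k+1})-Q_\eta^*(Y_k)],\qquad g_k=\log\E[e^{B_k}\mid\cF_k,A_k].
\]
Then \eqref{eq:Q} reads $X_{k+1}(Y_k)=(1-\alpha)X_k(Y_k)+\alpha B_k$. For either sign of $\eta$ we have $\eta(V_k(s)-V_\eta^*(s))\le\max_aX_k(s,a)$. Hence
\begin{equation}\label{eq:g}
e^{g_k}\le\sum_{s'}p_\eta(s'\mid Y_k)\max_ae^{\gamma X_k(s',a)}.
\end{equation}

\emph{The noise.} Define $Z_0\equiv0$ and $Z_{k+1}(Y_k)=(1-\alpha)Z_k(Y_k)+B_k-g_k$. Let $\Lambda_\eta=\max_{k\le K}\max_yZ_k(y)$. By convexity,
\[
\E[e^{Z_{k+1}(Y_k)}\mid\cF_k,A_k]=e^{(1-\alpha)Z_k(Y_k)}\le e^{Z_k(Y_k)}+\alpha.
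\]
So $\sum_ye^{Z_k(y)}+\alpha(K-k)$ is a nonnegative supermartingale for $k\le K$. Its maximal inequality gives the tail bound on $\Lambda_\eta$.

\emph{The comparison.} The rest of the argument is pathwise. Put $G_k=\exp(X_k-\alpha Z_k-\gamma\alpha H\Lambda_\eta)$. Since $1+\gamma H=H$,
\begin{equation}\label{eq:XG}
X_k\le\log G_k+\alpha H\Lambda_\eta\qquad(k\le K).
\end{equation}
Also, $\log G_{k+1}(Y_k)=(1-\alpha)\log G_k(Y_k)+\alpha(g_k-\gamma\alpha H\Lambda_\eta)$. Convexity of the exponential, \eqref{eq:g}, and \eqref{eq:XG} give
\[
G_{k+1}(Y_k)\le(1-\alpha)G_k(Y_k)+\alpha\sum_{s'}p_\eta(s'\mid Y_k)\max_aG_k(s',a)^\gamma.
\]
Because $x^\gamma\le1+\gamma(x-1)$, the sequence $G_k-1$ satisfies \eqref{eq:U} with ``$\le$'' in place of equality. By Lemma~\ref{le:risk}, $X_0\le|\eta|\nrm{Q_0-Q^*}\le1/2$, so $G_0-1\le2|\eta|\nrm{Q_0-Q^*}$. The recursion \eqref{eq:U} is monotone and positively homogeneous, and therefore
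\[
\log G_k\le G_k-1\le2|\eta|\nrm{Q_0-Q^*}\,U_k^\eta.
\]
Insert this in \eqref{eq:XG}, divide by $|\eta|$, and apply Lemma~\ref{le:risk} once more.
\end{proof}

\subsection{The Geometry of Worst-Case Hitting Times}\label{sec:geometry}
Write $m=1/\mu_*$, and define
\[
d(s,u)=\max_{\pi\in\Pi}\E_s^\pi[\min\{k\ge0:S_k=u\}],\qquad h_y(s)=\max_{\pi\in\Pi}\E^\pi_s[\theta_y].
\]
Both are at most $T_*$. The function $d$ need not be symmetric.

\begin{lemma}\label{le:hit}
\begin{enumerate}
\item[(1)] For each target $u$ or $y$, one stationary policy attains the maximum for all $s$. Under any admissible sequence, the corresponding times counted from step $k$ have conditional means at most $d(S_k,u)$ and $h_y(S_k)$, given $\cF_k$.
\item[(2)] The function $d$ satisfies the triangle inequality, and $h_y(u)=d(u,s)+h_y(s)$ for $y=(s,a)$.
\item[(3)] For $y=(s,a)$, we have $\sum_{s'}p(s'\mid y)h_y(s')=h_y(s)+\sum_{s'}p(s'\mid y)d(s',s)\le m$.
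\item[(4)] For $y=(s,a)$ and $v\in\cS$, we have $\sum_{s'}p(s'\mid y)\,(d(s,v)-d(s',v))_+\le m$.
\end{enumerate}
\end{lemma}

\subsubsection{A Common Clock for Nearby States}
For an interval $I$ of time steps, let $N_y(I)$ be the number of $k\in I$ with $Y_k=y$. The next lemma assigns one clock to a set of mutually close states. The clock can lag real time by about $T_*$, but visit counts lag the clock by only about the diameter of the set.

\begin{lemma}\label{le:clock}
Let $\cC\subseteq\cS$ be nonempty, with $d(u,v)\le D$ for all $u,v\in\cC$. There are random weights $w_k\ge0$ such that, writing $w(I)=\sum_{k\in I}w_k$, the following holds. For each fixed interval $I$, each $y\in\cC\times\cA$, and each $x>0$, each of the inequalities
\begin{equation}\label{eq:clock}
|I|\le4w(I)+4T_*x,\qquad w(I)\le4mN_y(I)+4(D+m)x
\end{equation}
fails with probability at most $2e^{-x}$.
\end{lemma}

\subsubsection{Controlled Paths Cross Few Regions}
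Set
\[
n=\lceil4H\rceil,\qquad R=64nm,\qquad J=\lceil\log_{16}(32|\cS|)\rceil,
\]
and let $\cC_u=\{v:\ d(u,v)\le3R,\ d(v,u)\le R\}$. Then $u\in\cC_u$, and $d\le4R$ on $\cC_u\times\cC_u$. The following lemma is the reason that $T_*$ is paid $J$ times rather than $n$ times.

\begin{lemma}\label{le:blocks}
Let $(W_i,a_i)_{0\le i\le n}$ be a $\cY$-valued process adapted to a filtration $\{\cG_i\}$. Suppose that
\[
\PP(W_{i+1}=s'\mid\cG_i)\le2p(s'\mid W_i,a_i)\qquad\text{for all }s'\ne W_i.
\]
With probability at least $15/16$, the set $\{0,\dots,n\}$ splits into at most $J$ consecutive blocks, on each of which $W_i$ stays in a single set $\cC_u$.
\end{lemma}

\begin{proof}
Lemma~\ref{le:hit} (3) and (4) give, for every $v\in\cS$,
\begin{equation}\label{eq:increments}
\E[d(W_{i+1},W_i)\mid\cG_i]\le2m,\qquad\E[(d(W_i,v)-d(W_{i+1},v))_+\mid\cG_i]\le2m.
\end{equation}
Let $\mathcal E$ be the event $\sum_{i<n}d(W_{i+1},W_i)\le R$. By Markov's inequality, $\PP(\mathcal E^c)\le1/32$. On $\mathcal E$ we have $d(W_{i'},W_i)\le R$ whenever $i\le i'$. Define stopping times by $\sigma_0=0$ and
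\[
\sigma_{j+1}=\min\{i:\ \sigma_j<i\le n,\ d(W_{\sigma_j},W_i)>3R\},\qquad\min\emptyset=\infty.
\]
On $\mathcal E$, the path lies in $\cC_{W_{\sigma_j}}$ for $\sigma_j\le i<\sigma_{j+1}$. It remains to show that $\PP(\mathcal E,\ \sigma_J\le n)\le1/32$.

Fix $z\in\cS$ and let $\cB_z=\{v:d(z,v)\le R\}$. We first claim that
\begin{equation}\label{eq:tournament}
\min\{d(v,v'),d(v',v)\}\le2R\qquad\text{for all }v,v'\in\cB_z.
\end{equation}
To see this, start at $z$ and follow $\pi_e$ until one of $v,v'$ is reached. Then switch to the policy that maximizes the hitting time of the other. The mean time until both have been visited is at least the left side of \eqref{eq:tournament}. By Lemma~\ref{le:hit} (1), it is at most $d(z,v)+d(z,v')\le2R$.

Next, condition on $\cG_{\sigma_j}$ with $\sigma_j\le n$. For $v\in\cB_z$, let $\chi(v)$ be the conditional probability that $\sigma_{j+1}\le n$ and $W_{\sigma_{j+1}}=v$. Let $\beta=\sum_{v\in\cB_z}\chi(v)$. We show that $\beta\le1/16$, and may assume $\beta>0$. By \eqref{eq:tournament},
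\[
\sum_{v,v'\in\cB_z}\chi(v)\chi(v')\mathbf 1\{d(v',v)\le2R\}\ge\beta^2/2.
\]
So there is a state $v$, determined by $\cG_{\sigma_j}$, with $\chi(v)>0$ and $\sum_{v'}\chi(v')\mathbf 1\{d(v',v)\le2R\}\ge\beta/2$. Since $\chi(v)>0$, we have $d(W_{\sigma_j},v)>3R$. Thus, with conditional probability at least $\beta/2$, the sequence $d(W_i,v)$ falls by more than $R$ after time $\sigma_j$. By \eqref{eq:increments}, the sum of its decrements has conditional mean at most $2nm$. Hence $R\beta/2\le2nm$, which is $\beta\le1/16$.

Applying this for $j=0,\dots,J-1$ gives
\[
\PP(\sigma_J\le n\text{ and }W_{\sigma_1},\dots,W_{\sigma_J}\in\cB_z)\le16^{-J}.
\]
On $\mathcal E$, the whole path lies in $\cB_{W_n}$. A union bound over $z$ now gives $\PP(\mathcal E,\ \sigma_J\le n)\le|\cS|16^{-J}\le1/32$.
\end{proof}

\subsection{Controlling the Noise-Free Recursion}\label{sec:transient}
\begin{proposition}\label{prop:transient}
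Suppose that $\alpha HL\le1$ and that $C_1$ is a sufficiently large absolute constant. With probability at least $1-8^{-q}$, we have $\nrm{U_K^\eta}\le1/8$ for all $0<|\eta|\le1/(4H)$.
\end{proposition}

\begin{proof}
\emph{A good trajectory.} Let $x=\log(8^{q+1}T_*^2K^2)$. Apply Lemma~\ref{le:clock} to every $\cC_u$ with $D=4R$, every $y\in\cC_u\times\cA$, and every interval $I\subseteq\{0,\dots,K-1\}$. This produces at most $|\cS|(|\cY|+1)K^2\le2T_*^2K^2$ inequalities. All of them hold with probability at least $1-8^{-q}$. Fix such a trajectory, together with $\eta$ and $y\in\cY$. From now on, probabilities refer only to the auxiliary particle defined next.

\emph{The particle.} The particle starts at $y$ and processes the steps $k=K-1,\dots,0$ in that order. Step $k$ is an \emph{encounter} if $Y_k$ equals the current position of the particle. At an encounter, it \emph{jumps} with probability $\alpha$, independently of its past. To jump, it draws $s'\sim p_\eta(\cdot\mid Y_k)$ and moves to $(s',a')$, where $a'$ maximizes $U_k^\eta(s',\cdot)$. In all other cases it stays. Let $M$ be the number of jumps and $N$ the number of encounters. Conditioning on the first step processed reproduces \eqref{eq:U}, so induction on $K$ gives
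\begin{equation}\label{eq:particle}
U_K^\eta(y)=\E[\gamma^M]\le\gamma^n+\PP(M<n)\le\tfrac1{32}+\PP(M<n).
\end{equation}

Let $(W_i,a_i)$ be the position after $\min\{i,M\}$ jumps. Let $\cG_i$ be the history of the particle through its $i$-th jump, or its whole history if $M<i$. Since $p_\eta\le2p$, Lemma~\ref{le:blocks} applies. Moreover, the number of independent trials needed for $n$ successes has mean $n/\alpha$, so
\[
\PP(M<n,\ N>32n/\alpha)\le1/32.
\]
We claim that the following three statements cannot hold together: $M<n$, $N\le32n/\alpha$, and the conclusion of Lemma~\ref{le:blocks}. The claim gives $\PP(M<n)\le3/32$, and then \eqref{eq:particle} proves the proposition.

\emph{Proof of the claim.} Suppose all three hold. The jumps divide $\{0,\dots,K-1\}$ into intervals $I_0,\dots,I_M$, the last possibly empty, where $I_i$ consists of the steps processed after exactly $i$ jumps. Then $N=\sum_iN_{(W_i,a_i)}(I_i)$. Group these intervals by the blocks of Lemma~\ref{le:blocks}. The union of each group is an interval. Using the clock of the set $\cC_u$ belonging to that block, apply the first inequality of \eqref{eq:clock} to the union and the second to each $I_i$ in it. Summing gives
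\begin{equation}\label{eq:contradiction}
K\le16mN+16n(4R+m)x+4JT_*x\le\frac{512nm}{\alpha}+Ax,
\end{equation}
where $A=16n(4R+m)+4JT_*$. We have $A\le C(H^2m+T_*\log(2|\cS|))\le CH^2T_*^2$. The inequality $\log K\le\log(4A)+K/(4A)$ therefore gives $Ax\le K/2+CAL$. Since $HL\le1/\alpha$, \eqref{eq:contradiction} implies
\[
K\le C\big(Hm/\alpha+T_*L\log(2|\cS|)\big),
\]
with $C$ independent of $C_1$. This is false once $C_1>C$.
\end{proof}

\subsection{Solving the Recursion}\label{sec:final}
If $\alpha HL>1$, Theorem~\ref{thm1} follows from $\nrm{Q_k-Q^*}\le2H$. So assume $\alpha HL\le1$. Let
\[
\eta=\min\{1/(4H),\sqrt{\alpha L/\omega}\},
\]
where the second entry is $+\infty$ if $\omega=0$. Write $\|\cdot\|_q$ for the $L^q$ norm of a random variable. By Proposition~\ref{prop:comparison}, each of $\Lambda_{\pm\eta}$ is stochastically dominated by $\log(|\cY|+\alpha K)$ plus a standard exponential variable. Since $|\cY|+\alpha K\le CHT_*L^2$, we get $\|\Lambda_{\pm\eta}\|_q\le CL$. Hence
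\[
\left\|\frac{\alpha H(\Lambda_\eta+\Lambda_{-\eta})}{\eta}+4\eta H\omega\right\|_q\le\zeta:=C\big(H\sqrt{\alpha\omega L}+\alpha H^2L\big).
\]
By Proposition~\ref{prop:transient}, the variable $\max\{\nrm{U_K^\eta},\nrm{U_K^{-\eta}}\}$ has $L^q$ norm at most $1/8+1/8=1/4$.

These estimates are uniform in the initial state, the initial table, and the admissible sequence. They therefore apply to the process restarted at time $jK$, conditionally on $\cF_{jK}$. Let $e_k=(\E[\nrm{Q_k-Q^*}^q])^{1/q}$. Proposition~\ref{prop:comparison} with $\pm\eta$ and Minkowski's inequality give
\[
e_{(j+1)K}\le\tfrac12e_{jK}+\zeta,\qquad e_{jK+i}\le2e_{jK}+\zeta\quad(0\le i<K).
\]
Thus $e_{jK}\le2^{-j}e_0+2\zeta$, and $e_k\le4e_02^{-k/K}+5\zeta$ for every $k$. \qed

\section{Proof of Theorem \ref{thm2}}\label{sec:proof2}
The MDP has two parts. A noisy state forces the stepsize to be small, and a rarely visited self-loop makes a small stepsize slow.

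\subsection{MDP Setup}
Let $\ell=\lceil H\rceil$ and $\cA=\{0,1\}$. The states are a hub $o$, a corridor $v_1,\dots,v_\ell$, and a lock $z_0,\dots,z_r$. Write $v_0=o$.
\begin{center}
\begin{tabular}{llrl}
\toprule
State & Action & Reward & Next state\\
\midrule
$o$ & either & $1$ & $o$ with probability $\gamma$, otherwise $z_0$\\
$v_j$, $j\ge1$ & either & $-1$ & $v_{j-1}$\\
$z_i$, $i<r$ & $0$ & $0$ & $z_0$\\
$z_r$ & $0$ & $0$ & $z_r$\\
$z_0$ & $1$ & $-1$ & $z_1$ or $v_\ell$, each with probability $1/2$\\
$z_i$, $0<i<r$ & $1$ & $-1$ & $z_{i+1}$\\
$z_r$ & $1$ & $-1$ & $z_0$\\
\bottomrule
\end{tabular}
\end{center}
The uniform policy induces an irreducible chain. Let $\kappa=1-\gamma^2\in[1/H,2/H]$. Using $\gamma^\ell<1/2$, one checks that the Bellman equation is solved by
\[
V^*(z_i)=0,\qquad V^*(v_j)=\gamma^j/\kappa-H(1-\gamma^j)\quad(0\le j\le\ell).
\]
Let $S_0=v_\ell$. Let $Q_0=Q^*$, except that $Q_0(z_r,0)=1$. The following bounds hold at $k=0$ and are preserved by every possible update:
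\begin{gather*}
Q_k(v_j,a)\le H(2\gamma^j-1),\qquad Q_k(z_i,1)\le\gamma-1,\\
Q_k(z_i,0)=0\quad(i<r),\qquad0\le Q_k(z_r,0)\le1.
\end{gather*}
Hence $V_k(z_0)=0$ for all $k$, and at each lock state the agent plays action $1$ with probability exactly $\lambda$. In particular, $\{S_k\}$ is a time-homogeneous Markov chain.

\subsection{Lower Bound on the Bias}
Let $N_k$ count the plays of $(z_r,0)$ before time $k$. Then $Q_k(z_r,0)=(1-\alpha/H)^{N_k}$, while $Q^*(z_r,0)=0$.

Each transition $z_0\to v_\ell$ is preceded by its own traversal of the corridor, so at most $k/H$ of them occur before time $k$. Transitions $z_0\to z_1$ have the same expected number. After each of those, the mean number of plays of $(z_r,0)$ before returning to $z_0$ is $\lambda^{r-1}(1-\lambda)/\lambda$. Therefore
\[
\E[N_k]\le k\lambda^{r-2}/H.
\]
The same count applies to a stationary policy in $\Pi$ with these action probabilities on the lock. This gives $\mu_*\le\lambda^{r-2}/H$.

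Under any $\pi\in\Pi$, the mean time to reach or return to $z_0$ is at most $1+\max\{\ell+H,r+1/\lambda\}\le4H/\lambda$. An excursion from $z_0$ plays any given pair with probability at least $\lambda^{r+1}/2$. By Wald's identity,
\[
T_*\le(4H/\lambda)(1+2\lambda^{-r-1})\le12H\lambda^{-r-2}.
\]
This proves \eqref{eq:lbparam}, and hence $\E[N_k]\le12\mu_*k/\lambda^4$. Jensen's inequality and $1-\alpha/H\ge e^{-2\alpha/H}$ give \eqref{eq:lbbias}.

\subsection{Lower Bound on the Steady-State Error}
Let $X_k=V_k(o)-1/\kappa$ and $D_k=Q_k(o,0)-Q_k(o,1)$. For a bounded process $F_k$, write
\[
\langle F\rangle=\lim_{j}\frac1{k_j}\sum_{k<k_j}\E[\mathbf 1\{S_k=o\}F_k],
\]
along one subsequence $k_j\to\infty$ on which the finitely many limits used below exist.

Between successive entries to the corridor, the chain spends $\ell$ steps in the corridor and, on average, $H$ steps at $o$ and $2/\lambda$ steps at $z_0$. It makes on average one excursion into $\{z_1,\dots,z_r\}$, of mean length at most $r-1+1/\lambda$. The mean cycle length is thus at most $3H+3/\lambda\le2H/\lambda$, so $\langle1\rangle\ge\lambda/2$.

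Suppose that $S_k=o$ and $A_k=a$. The entry $Q_k(o,a)$ changes by
\[
u_k=\alpha\big(1+\gamma V_k(S_{k+1})-Q_k(o,a)\big),\qquad\E[u_k\mid\cF_k,A_k]=\alpha\big(V_k(o)-Q_k(o,a)-\kappa X_k\big).
\]
Averaged over the $\epsilon$-greedy action, $V_k(o)-Q_k(o,a)$ equals $\lambda|D_k|$. The sum $Q_k(o,0)+Q_k(o,1)$ is bounded, so its average drift vanishes. Hence
\begin{equation}\label{eq:balance}
\lambda\langle|D|\rangle=\kappa\langle X\rangle\le\kappa\langle|X|\rangle.
\end{equation}

It remains to show that noise keeps the two entries apart. Let $t=\min\{1,\sqrt{\alpha H}\}$. Let $f(x)=x^2/(4t)$ for $|x|\le2t$, and $f(x)=|x|-t$ otherwise. Then $f$ is convex, $|f'|\le1$, and
\begin{equation}\label{eq:huber}
f(x+u)-f(x)-f'(x)u\ge\tfrac14\min\{u^2/t,|u|\}\qquad\text{if }|x|\le t.
\end{equation}
Indeed, this is an equality for $|u|\le t$, and it extends to larger $|u|$ by convexity.

At a visit to $o$ we have $D_{k+1}-D_k=\pm u_k$, with the sign determined by $A_k$. So the linear term $f'(D_k)(D_{k+1}-D_k)$ has conditional mean at least $-\alpha(\lambda|D_k|+\kappa|X_k|)$. The remainder in the expansion of $f$ is always nonnegative. Now suppose that $|D_k|\le t$ and $|X_k|\le1/(2\kappa)$. With probability $1/H$ the next state is $z_0$, and then
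\[
|u_k|\ge\alpha\big(1/(2\kappa)-2\big)\ge\alpha H/8.
\]
By \eqref{eq:huber} and $t^2\le\min\{1,\alpha H\}$, the remainder then has conditional mean at least $\alpha t/256$. The indicator of the two conditions just imposed is at least $1-|D_k|/t-2\kappa|X_k|$. So on $\{S_k=o\}$,
\[
\E[f(D_{k+1})-f(D_k)\mid\cF_k]\ge-\alpha(\lambda|D_k|+\kappa|X_k|)+\frac{\alpha}{256}\big(t-|D_k|-2\kappa|X_k|\big).
\]
The process $f(D_k)$ is bounded and changes only at visits to $o$. Averaging and using \eqref{eq:balance} gives
\[
t\langle1\rangle\le(1/\lambda+514)\,\kappa\langle|X|\rangle\le\frac{516}{\lambda H}\langle|X|\rangle.
\]
Therefore $\limsup_k\E[\nrm{Q_k-Q^*}]\ge\langle|X|\rangle\ge\lambda^2Ht/1032$, which is \eqref{eq:lbvar}.

Finally, suppose the mean error is at most $\xi\le c\epsilon^2$ from time $k_0$ on. Then \eqref{eq:lbvar} forces $\alpha\le1032^2\xi^2/(\lambda^4H^3)$, and \eqref{eq:lbbias} forces $k_0\ge\lambda^4H\log(1/\xi)/(24\alpha\mu_*)$. Combining the two proves the last assertion. \qed

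\section{Conclusion}\label{sec:conclusion}
Up to logarithms, constant-stepsize Q-learning with any history-dependent exploring policy obeys the sharp guarantee for the worst stationary exploring policies. The smallest visit frequency multiplies the statistical term, and the largest hitting time is paid only additively. Smoothness of the policy and the sign of the initial error play no role.

Three questions remain open here. The first is the exact dependence of $\epsilon$-greedy on $\epsilon$ beyond $\mu_*$, where our bounds differ by a fixed power of $\epsilon$. The second is how many logarithms the additive term needs. The third is the extension to stepsizes and exploration rates that decay over time.

\newpage
\begin{center}{\LARGE\bfseries Appendices}\end{center}
\appendix

\section{Proofs of the Supporting Results in Section \ref{sec:main}}\label{ap:main}
\subsection{Proof of Lemma \ref{le:explicit}}
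(1) The bound $\omega\le2H$ is immediate. For the other bound we use the usual diameter argument (cf.\ \cite{jaksch}). From $s$, travel to $u$ in a random time $\theta$ with $\E[\theta]\le\mathsf D$, and act optimally afterwards. Since $H(1-\gamma^\theta)\le\theta$,
\[
V^*(s)\ge\E[-\theta+\gamma^\theta V^*(u)]\ge V^*(u)-2\mathsf D.
\]

(2) Every $\pi\in\Pi$ satisfies $\pi\ge\lambda\pi_b$. As observed in \cite{nanda}, all entries of $((I+P_\pi)/2)^{r_b}$ are then at least $\lambda^{r_b}\delta_b$. The stationary state distribution is invariant under this matrix, so $\bar\mu_\pi\ge\lambda^{r_b+1}\delta_b$. The matrix is also a convex combination of $P_\pi^0,\dots,P_\pi^{r_b}$. Hence, from any state, any given pair is played within $r_b+1$ steps with probability at least $\lambda^{r_b+1}\delta_b$. The bound on $T_*$ follows. \qed

\subsection{Proof of Corollary \ref{coro1}}
Apply Theorem~\ref{thm1} with $q=L-\log(2HT_*)\ge\log(e/\delta)$. For $c\le1$ we have $\alpha\le1$. The fluctuation term is at most $C_2(\sqrt c+c)\xi$, which is at most $\xi/(2e)$ for small $c$. The bias term is at most $\xi/(2e)$ once $k\ge K\log_2(16eH/\xi)$, and the stated condition ensures this. So the $L^q$ norm of the error is at most $\xi/e$. The two conclusions follow from Jensen's and Markov's inequalities. \qed

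\subsection{Proof of the Bound in Remark \ref{re:policy}}
Any two entries of $Q^*(s,\cdot)$ differ by at most $2+\omega$. Also, $\rho_{k,s}^\top Q_k(s,\cdot)\ge V_k(s)-\tau\nu_{\max}$. Therefore
\[
0\le V^*(s)-\sum_a\pi_k(a\mid s)Q^*(s,a)\le g:=2\nrm{Q_k-Q^*}+\epsilon(2+\omega)+\tau\nu_{\max}.
\]
Subtracting the Bellman equations of $Q^*$ and $Q^{\pi_k}$ gives $\nrm{Q^*-Q^{\pi_k}}\le\gamma g+\gamma\nrm{Q^*-Q^{\pi_k}}$. \qed

\subsection{Proof of Proposition \ref{prop:T}}
Choose $(\pi,s,y)$ attaining $T_*$, and let $S_0=s$. Choose $Q_0(y)\in\{-H,H\}$ at distance at least $H$ from $Q^*(y)$. On $\{\theta_y>k\}$ we have $Q_k(y)=Q_0(y)$. The Markov property gives $T_*\le k+T_*\PP(\theta_y>k)$, so this event has probability at least $1/2$ when $k\le T_*/2$. \qed

\section{Proofs of the Supporting Results in Section \ref{sec:proof1}}\label{ap:lemmas}
\subsection{Proof of Lemma \ref{le:risk}}
By Jensen's inequality, $\cH_\eta(Q^*)\ge Q^*$ for $\eta>0$, and the reverse holds for $\eta<0$. Monotonicity gives the first inequality of the lemma.

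For the second, subtract $\min_sV^*(s)/H$ from all rewards. This shifts $Q^*$ and $Q^*_\eta$ by the same constant. So we may assume $0\le V^*\le\omega$ and $|\cR|\le2$. On $[0,\omega]$, let $\phi(x)=\eta^{-1}\log(1+\eta x)$. Since $|\eta|\omega\le1/2$, we have $\phi'>0$ and $|\phi'-1|\le2|\eta|\omega$. Put
\[
u(y)=\gamma\sum_{s'}p(s'\mid y)V^*(s')\in[0,\omega],\qquad\bar Q=\cR+\phi(u).
\]
Let $y=(s,a)$. We have $u(y)-V^*(s)\le-\cR(y)$, with equality if $a$ is optimal. By the mean value theorem, for some $x\in[0,\omega]$,
\[
\bar Q(y)-\phi(V^*(s))=\cR(y)+\phi'(x)\big(u(y)-V^*(s)\big)\le(1-\phi'(x))\cR(y),
\]
again with equality if $a$ is optimal. Hence $|\max_a\bar Q(s,a)-\phi(V^*(s))|\le4|\eta|\omega$.

Let $\eta>0$. Using $(1+\eta V^*)^\gamma\le1+\gamma\eta V^*$, we get
\[
[\cH_\eta(\bar Q)](y)\le\cR(y)+\frac1\eta\log\sum_{s'}p(s'\mid y)(1+\eta V^*(s'))^\gamma+4\eta\omega\le\bar Q(y)+4\eta\omega.
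\]
Iterating gives $Q^*_\eta\le\bar Q+4\eta H\omega$. Also $\bar Q\le Q^*$, because $\phi(x)\le x$. For $\eta<0$, both inequalities in the last display reverse and $\phi(x)\ge x$. This gives $Q_\eta^*\ge Q^*-4|\eta|H\omega$. \qed

\subsection{Proof of Lemma \ref{le:hit}}
(1) This is a standard fact about stochastic shortest path problems \cite{ssp}; we include the argument. Fix $y$, and let
\[
P_{\pi,y}(s,s')=\sum_{a:(s,a)\ne y}\pi(a\mid s)p(s'\mid s,a).
\]
By irreducibility, this matrix has spectral radius less than one. So $h^\pi=(I-P_{\pi,y})^{-1}\mathbf 1$, the vector of means $\E_s^\pi[\theta_y]$, is continuous on $\Pi$. Choose $\pi$ maximizing $\sum_sh^\pi(s)$. We claim that
\[
\mathbf 1+P_{\pi',y}h^\pi\le h^\pi\qquad\text{for all }\pi'\in\Pi.
\]
If this failed at some $s$, replacing $\pi(\cdot\mid s)$ by $\pi'(\cdot\mid s)$ would give $\pi''\in\Pi$ for which
\[
h^{\pi''}-h^\pi=(I-P_{\pi'',y})^{-1}(\mathbf 1+P_{\pi'',y}h^\pi-h^\pi)
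\]
is nonnegative and nonzero, a contradiction. By the claim, $\min\{k,\theta_y\}+h^\pi(S_k)\mathbf 1\{\theta_y>k\}$ is a supermartingale under any admissible sequence. Hence $\E[\theta_y]\le h^\pi(S_0)$, and in particular $h^\pi=h_y$. The same reasoning applies from any time $k$. For a target state $u$, repeat the argument with the state transition matrix restricted to $\cS\setminus\{u\}$.

(2) Apply the strong Markov property under the stationary maximizer for the final target. This gives the triangle inequality and $h_y(u)\le d(u,s)+h_y(s)$. For the reverse inequality, follow the maximizer for the target $s$ until $s$ is reached, then follow the maximizer for $y$, and use (1).

(3) The equality follows from (2). If $\pi$ is the maximizer for $y$, the left side is the mean return time to $y$ under $\pi$. By Kac's formula, this is $1/\bar\mu_\pi(y)\le m$.

(4) Under the maximizer for $v$, the time to reach $v$ is at most the time to play $y$ and then reach $v$. So $d(s,v)\le h_y(s)+\sum_{s'}p(s'\mid y)d(s',v)$. Also, $(d(s',v)-d(s,v))_+\le d(s',s)$ by the triangle inequality. Since $x_+=x+(-x)_+$, the sum in (4) is at most $h_y(s)+\sum_{s'}p(s'\mid y)d(s',s)\le m$. \qed

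\subsection{Proof of Lemma \ref{le:clock}}
We use Lemma~\ref{le:drift} below. Let
\[
\rho_k=\min\{j\ge k:S_j\in\cC\},\qquad t_k=\min\{j\ge k:Y_j=y\}\ge\rho_k.
\]
Both are integrable by Lemma~\ref{le:hit} (1). Define $w_k=\E[\rho_{k+1}-\rho_k\mid\cF_k]$, which does not depend on $y$. If $S_k\notin\cC$, then $w_k=0$. Otherwise, Lemma~\ref{le:hit} (1) and (3), together with $h_{(s,a)}(s)\ge1$, give
\[
w_k\le1+\max_a\sum_{s'}p(s'\mid S_k,a)d(s',S_k)\le m\le T_*.
\]

The process $\Phi_k=\E[\rho_k-k\mid\cF_k]$ lies in $[0,T_*]$ and satisfies $\E[\Phi_{k+1}+1-w_k\mid\cF_k]=\Phi_k$. Lemma~\ref{le:drift} with $B=T_*$ gives the first inequality of \eqref{eq:clock}.

For the second, let $\Psi_k=\E[t_k-\rho_k\mid\cF_k]$. By Lemma~\ref{le:hit} (2) and (3), $h_y\le D+m$ on $\cC$. Conditioning at time $\rho_k$ shows that $\Psi_k\in[0,D+m]$. The difference $t_{k+1}-t_k$ vanishes unless $Y_k=y$. In that case, its mean given $\cF_k$ and $A_k$ is at most $\sum_{s'}p(s'\mid y)h_y(s')\le m$. Therefore
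\[
\E[\Psi_{k+1}+w_k-m\mathbf 1\{Y_k=y\}\mid\cF_k]\le\Psi_k.
\]
Lemma~\ref{le:drift} with $B=D+m$ completes the proof. \qed

\subsection{Auxiliary Lemma}
\begin{lemma}\label{le:drift}
Let $\Phi_k$ be $\cF_k$-measurable and let $a_k,b_k$ be $\cF_{k+1}$-measurable, all with values in $[0,B]$. Suppose that $\E[\Phi_{k+1}+a_k-b_k\mid\cF_k]\le\Phi_k$. Then, for every fixed interval $I$ and $x>0$,
\[
\PP\Big(\sum_{k\in I}a_k>4\sum_{k\in I}b_k+4Bx\Big)\le2e^{-x}.
\]
\end{lemma}
\begin{proof}
By scaling, take $B=1$. For $z\in[2,3]$ and $a,b\in[0,1]$, the bounds $e^{a/4}\le1+a/3$ and $e^{-b}\le1-b/2$ give
\[
ze^{a/4-b}\le(z+a)(1-b/2)\le z+a-b.
\]
Taking $z=2+\Phi_{k+1}$ shows that $(2+\Phi_k)\exp\big(\sum_{\min I\le j<k}(a_j/4-b_j)\big)$ is a supermartingale for $k\ge\min I$. Hence $\E[\exp(\sum_{k\in I}(a_k/4-b_k))]\le3/2$, and Markov's inequality gives the result.
\end{proof}

\end{document}
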